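\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{A sharp threshold for concentration in removal-driven thinning processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the concentration estimates of Klobusicky and Menon for removal-driven thinning survive a change in the removal rule. In their process, $n$ particles drift towards the origin at unit speed, and every particle that arrives takes one uniformly chosen companion out of the system. We allow arbitrary non-negative selection weights and a bounded random number of companions with mean $m$.

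If $m\le1$, the empirical measure concentrates exponentially about its mean, uniformly in time, in the weights and in the initial data. For every $m>1$ we construct smooth weights and a smooth initial density for which the system, started from deterministic positions, has a random hydrodynamic limit: it follows each of two solutions of its kinetic equation with probability tending to $1/2$. For all weights, the fraction of particles that have reached the origin concentrates on a deterministic strip of width $(m-1)_+/(m+1)$, and the examples show that this width is optimal. Concentration also fails, for every $m>1$, with suitable smooth weights that depend only on the current position. With exactly one companion, the worst fluctuation of this fraction over all weights, uniformly in time, has order $\sqrt{(\log n)/n}$.

The examples rely on a chain of blocks that amplifies a microscopic fluctuation, and on an approximate shift symmetry of the chain.
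\end{abstract}

\section{Introduction}
\subsection{The kinetic equation and particle system}
Klobusicky and Menon~\cite{KM} studied $n$ particles on $(0,\infty)$ that travel towards the origin at unit speed. A particle that reaches the origin leaves the system together with one other particle, chosen uniformly. We call the first event a \emph{hit} and the second particle a \emph{companion}. The number of hits up to time $t$, divided by $n$, is the internal clock $L^n(t)$. They proved that for large $n$ the clock strays more than $\veps$ from its deterministic limit with probability at most $C\veps^{-1}e^{-\kappa n\veps^2}$, and they obtained a similar bound for the empirical measure. The constants $C$ and $\kappa$ depend neither on the initial density nor on a time horizon.

In this paper we ask which removal rules admit such estimates. We let each hit remove a random number of companions with mean $m$. A particle that started at $a$ selects a particle that started at $b$ with weight $W(a,b)\ge0$. The formal kinetic equation is
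\begin{equation}\label{eq:ke}
\partial_tf-\partial_xf=-m\,f(0,t)\,Q[f],\qquad
Q[f](x,t)=\frac{W(t,x+t)f(x,t)}{\int_0^\infty W(t,y+t)f(y,t)\,dy},
\end{equation}
where $Q[f]=0$ if the denominator vanishes. The equation of~\cite{KM} has $m=1$ and $W\equiv1$.

The model of~\cite{KM} turns out to lie exactly at a threshold. When $m\le1$, concentration holds for every $W$. When $m>1$, even by an arbitrarily small amount, smooth data may have a random hydrodynamic limit. Our main result is the construction of these examples. They match an upper bound that holds for all kernels, so we obtain the exact worst-case size of the randomness in the clock.

\subsection{Earlier work}
The process of~\cite{KM} is a minimal model for the coarsening of grain boundary networks, in which a vanishing grain affects two or three neighbors. Multi-species particle systems for such networks, and the well-posedness of their kinetic equations, are treated in~\cite{KMP}. Klobusicky~\cite{K} proved a bound $C\veps^{-2}\exp(-c\veps^5n)$, with constants that depend on the data, for two species and one uniformly chosen mutation per hit. In these models a particle is selected without regard to its position. We stay with pure thinning and vary the selection rule, and we make no claim about systems with mutation.

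With one companion, our process is a randomized greedy matching algorithm on a weighted graph. Dyer and Frieze~\cite{DF} showed, for a related algorithm, that deleting a vertex lowers the expected size of the matching by an amount between $0$ and $1$, and they deduced concentration on every graph by a martingale argument. See~\cite{ADFS} for an algorithm driven by vertices, and~\cite{MT} for concentration in online matching. Lemma~\ref{lem:value} below adapts the idea of~\cite{DF}. The additional step in our upper bound is a comparison that covers $m>1$ with the optimal constant.

Norris~\cite[\S3]{Norris} obtained two solutions of Smoluchowski's coagulation equation from an infinite chain of populations, each of which depletes the next. His solutions are the limits of even and odd truncations of the chain. We borrow this mechanism. The main work here is to prove that the particle system chooses a parity at random, and that the law of its choice converges. Randomness that persists when the noise vanishes is known as spontaneous stochasticity; see~\cite{DMR,MR} for examples in singular differential equations and multi-scale lattice models. We know of no earlier example in a removal-driven system.

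\subsection{Statement of results}
\subsubsection{Uniqueness for the kinetic equation}
By a solution of \eqref{eq:ke} we mean a non-negative Lipschitz function with compact support in $[0,\infty)^2$ that satisfies the equation almost everywhere. We write
\[
F(x,t)=\int_0^xf(y,t)\,dy,\qquad L(t)=\int_0^tf(0,s)\,ds .
\]
The threshold is already visible in an $L^1$ estimate.

\begin{proposition}\label{prop:unique}
Let $W$ be bounded and measurable. If $f$ and $g$ are solutions and $u=f-g$, then for almost every $t$
\[
\frac{d}{dt}\int_0^\infty|u(x,t)|\,dx\le(m-1)\,|u(0,t)|.
\]
In particular, solutions are determined by their initial data when $m\le1$.
\end{proposition}
\begin{proof}
We multiply the equation for $u$ by $\sgn u$ and integrate to find
\[
\frac{d}{dt}\int|u|=-|u(0,t)|-m\,u(0,t)\int Q[f]\sgn u-m\,g(0,t)\int(Q[f]-Q[g])\sgn u .
\]
Since $\int Q[f]\le1$, it suffices to show that the last integral is non-negative. It is symmetric in $f$ and $g$, so assume that $Q[g]$ has the smaller denominator. If that denominator is zero, then $Q[g]=0$ and $Q[f]=0$ a.e.\ on $\{u\le0\}$, and the claim follows. Otherwise $Q[f]\le Q[g]$ on $\{u\le0\}$, and both have integral $1$. The last integral then equals $\int(Q[f]-Q[g])(\sgn u-1)\ge0$.
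\end{proof}

\subsubsection{The thinning model}
Fix an integer $K\ge1$, a random variable $\xi$ with values in $\{0,\dots,K\}$ and mean $m$, and a kernel $W:(0,\infty)^2\to[0,\infty)$. Particles start at $0<a_1<\dots<a_n$, and particle $i$ is at $a_i-t$ for as long as it is present. If it survives until time $a_i$, it hits the origin and is removed. An independent copy of $\xi$ is then drawn, and that many companions are removed one after another. Each is selected from the particles $j$ still present, with probability proportional to $W(a_i,a_j)$. The selection stops early if no particle of positive weight remains.

Let $nL^n(t)$ be the number of hits in $[0,t]$, and let $nF^n(x,t)$ be the number of particles in $(0,x]$ at time $t$. The surviving fraction is $M^n(t)=F^n(\infty,t)$. When a probability density $f_0$ with distribution function $F_0$ is given, we use the deterministic initial condition of~\cite{KM},
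\begin{equation}\label{eq:ic}
a_i=F_0^{-1}\Big(\frac{2i-1}{2n}\Big),\qquad F_0^{-1}(u)=\inf\{x:F_0(x)\ge u\}.
\end{equation}

\subsubsection{Concentration estimates}
Define
\[
\gamma=\frac{(m-1)_+}{m+1}.
\]

\begin{theorem}\label{thm:conc}
Let $n$, $W$ and the initial positions be arbitrary.

(a) There is a deterministic function $\ell^n$ such that for every $\veps>0$
\begin{equation}\label{eq:concL}
\prob\Big(\sup_{t\ge0}|L^n(t)-\ell^n(t)|>\frac\gamma2+\veps\Big)\le\frac4\veps\exp\Big(-\frac{n\veps^2}{2K^2}\Big).
\end{equation}

(b) If $m\le1$, we may take $\ell^n=\E L^n$, and in addition
\begin{equation}\label{eq:concF}
\prob\Big(\sup_{x,t\ge0}|F^n(x,t)-\E F^n(x,t)|>\veps\Big)\le\frac{72K^2}{\veps^2}\exp\Big(-\frac{n\veps^2}{8K^2}\Big).
\end{equation}
\end{theorem}

No regularity of $W$ is assumed, and we do not assert that the centerings converge as $n\to\infty$. The remaining theorems are lower bounds.

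\subsubsection{Random hydrodynamic limits}
\begin{theorem}\label{thm:random}
Assume $m>1$ and $0<\gamma'<\gamma$. There exist a probability density $f_0\in C_c^\infty(0,\infty)$, a kernel $W\in C_c^\infty((0,\infty)^2)$, and two solutions $f^+$, $f^-$ of \eqref{eq:ke} with initial value $f_0$, with the following properties.

(a) $L^+(2)-L^-(2)>\gamma'$.

(b) For the particle system started from \eqref{eq:ic}, there are random signs $\sigma_n$ such that $\prob(\sigma_n=+)\to1/2$ and
\[
\sup_{t\ge0}|L^n(t)-L^{\sigma_n}(t)|+\sup_{x,t\ge0}|F^n(x,t)-F^{\sigma_n}(x,t)|\to0\quad\text{in probability}.
\]
\end{theorem}

The density and the kernel do not depend on $n$. It follows that $\gamma$ cannot be replaced by a smaller number in \eqref{eq:concL}, whatever the centering $\ell^n$, even if the right hand side is only required to tend to zero. For example, with two companions the two limiting clocks may differ by nearly $1/3$, and they never differ by more. The condition $m\le1$ for uniqueness in Proposition~\ref{prop:unique} is also sharp.

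Since a particle that starts at $a$ hits at time $a$, a general kernel describes a selection rule that varies in time. This freedom is not the cause of the randomness. If $W(a,b)=w(b-a)$ for $b>a$, then a particle currently at $x$ is selected with weight $w(x)$, and the system is a time-homogeneous Markov process, as in~\cite{KM}.

\begin{theorem}\label{thm:auto}
Assume $m>1$ and $\delta>0$. There exist a probability density $f_0\in C_c^\infty(0,\infty)$, a non-negative weight $w\in C_c^\infty[0,\infty)$ and a time $t_*$ such that the system with $W(a,b)=w(b-a)$, started from \eqref{eq:ic}, satisfies for all large $n$
\[
\prob\big(M^n(t_*)\le\delta\big)\ge\frac12-\delta,\qquad
\prob\Big(M^n(t_*)\ge1-\frac1m-\delta\Big)\ge\frac12-\delta .
\]
\end{theorem}

We do not identify a limit law in Theorem~\ref{thm:auto}. In both theorems the weights vanish for many pairs of particles, and the proofs use this. Theorems~\ref{thm:conc}(b) and~\ref{thm:auto} give the following dichotomy.

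\begin{corollary}
We have $\sup_{x,t}|F^n-\E F^n|\to0$ in probability for all smooth, compactly supported $f_0$ and $w$ if and only if $m\le1$.
\end{corollary}

\subsubsection{The prefactor for one companion}
The factor $1/\veps$ in \eqref{eq:concL}, like the one in~\cite{KM}, comes from a union bound over time. By analogy with the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{DKW}, one might expect that it can be replaced by a constant. For general kernels it cannot.

\begin{theorem}\label{thm:log}
Let $\xi\equiv1$. There is a universal constant $c>0$ with the following property. Given initial positions for each $n$, there are kernels $W_n$ such that for all deterministic functions $\ell^n$
\[
\lim_{n\to\infty}\prob\Big(\sup_{t\ge0}|L^n(t)-\ell^n(t)|>c\sqrt{\frac{\log n}{n}}\Big)=1 .
\]
\end{theorem}

By \eqref{eq:concL}, this order is the largest possible. Moreover, if a bound $C(\veps)e^{-\kappa n\veps^2}$ holds for all kernels, then $C(\veps_n)\ge\frac12\veps_n^{-2\kappa c^2}$ for $\veps_n=c\sqrt{(\log n)/n}$ and large $n$. Thus the prefactor must grow at least like a power of $1/\veps$ along this sequence.

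\subsubsection{Outline of the paper}
Section~\ref{sec:conc} contains the proof of Theorem~\ref{thm:conc}. In Section~\ref{sec:chain} we build the data for Theorem~\ref{thm:random} and reduce the particle system to a random recursion. The recursion is analyzed in Section~\ref{sec:parity}. Theorem~\ref{thm:auto} follows by a perturbation argument in Section~\ref{sec:auto}, and Theorem~\ref{thm:log} is proved in Section~\ref{sec:log}.

We repeatedly use Hoeffding's inequality~\cite{Hoeffding} in its martingale form. If each of $n$ martingale differences lies, given the past, in an interval of length $K$, then their sum is at least $u>0$ with probability at most $\exp(-2u^2/(nK^2))$.

\section{The concentration estimates}\label{sec:conc}
Let $S_k\subset\{k+1,\dots,n\}$ be the set of particles present just after time $a_k$, with $a_0=0$ and $S_0=\{1,\dots,n\}$. Then $(S_k)$ is a Markov chain. Let $H_k=\one_{k\in S_{k-1}}$, and let $R_k$ be the set of companions removed at step $k$. We write $\E_k$ for conditional expectation given the first $k$ steps.

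\subsection{The influence of one particle}
Fix $l,j\le n$. For $k\le l$, start the chain after step $k$ from a set $S\subset\{k+1,\dots,n\}$, and define
\[
U_k(S)=\E\,(H_{k+1}+\dots+H_l),\qquad V_k(S)=\E\,|S_l\cap[1,j]| .
\]

\begin{lemma}\label{lem:value}
Assume $m\le1$. For every $v\in\{k+1,\dots,n\}\setminus S$,
\[
0\le U_k(S\cup\{v\})-U_k(S)\le1,\qquad|V_k(S\cup\{v\})-V_k(S)|\le1 .
\]
\end{lemma}
\begin{proof}
The case $k=l$ is clear. We assume the bounds for $k$ and prove them for $k-1$.

\medskip\noindent
{\em 1.\/} Suppose $v>k$. The systems started from $S$ and $S\cup\{v\}$ have the same value of $H_k$. If $H_k=0$, neither changes at step $k$. If $H_k=1$, list the indices $i>k$ of positive weight in the order in which independent exponential clocks of rates $W(a_k,a_i)$ ring. Using one value of $\xi$, let each system remove the first $\xi$ entries of the list that it contains, or all of them if there are fewer. This realizes step $k$ in both systems.

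If the larger system does not remove $v$, the two systems remove the same particles. If it does, the smaller system removes the other companions of the larger one and at most one more particle. In each case the new states are nested and differ by at most one particle, so the bounds for $k$ apply.

\medskip\noindent
{\em 2.\/} Suppose $v=k$. The system started from $S$ does not change. The other records a hit and passes to $S\setminus R$, where $\E|R|\le m\le1$. Therefore
\[
U_{k-1}(S\cup\{k\})-U_{k-1}(S)=1-\E\,[U_k(S)-U_k(S\setminus R)]\in[1-\E|R|,1]\subset[0,1].
\]
Similarly, $|V_{k-1}(S\cup\{k\})-V_{k-1}(S)|\le\E|R|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conc}}
{\em 1.\/} Let $\theta=1/\max(1,m)$. Define a reference system in which each copy of $\xi$ is independently replaced by $0$ with probability $1-\theta$. Its mean is $\theta m\le1$, so Lemma~\ref{lem:value} applies to it. Let $U_k$ be defined by the reference system, let $\tilde L^n$ be its clock, and set $\ell^n=\E\tilde L^n-\gamma/2$. When $m\le1$ this is $\E L^n$.

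\medskip\noindent
{\em 2.\/} We evaluate $U_k$ along the original chain. Put
\[
\Delta_k=U_k(S_{k-1}\setminus\{k\})-U_k(S_k),\qquad\text{so that}\quad0\le\Delta_k\le|R_k|\le K .
\]
The Markov property of the reference system gives
\begin{align*}
U_{k-1}(S_{k-1})&=H_k+U_k(S_{k-1}\setminus\{k\})-\theta\,\E_{k-1}\Delta_k\\
&=H_k+U_k(S_k)+\Delta_k-\theta\,\E_{k-1}\Delta_k .
\end{align*}
We sum over $k\le l$ and write $\mathcal M=\sum_{k\le l}(\Delta_k-\E_{k-1}\Delta_k)$ to obtain
\[
n\,\E\tilde L^n(a_l)-nL^n(a_l)=\mathcal M+(1-\theta)\sum_{k\le l}\E_{k-1}\Delta_k .
\]
Since $\E_{k-1}|R_k|\le mH_k$, we have
\[
0\le(1-\theta)\,\E_{k-1}\Delta_k\le(1-\theta)\,\E_{k-1}|R_k|\le\gamma\,\big(H_k+\E_{k-1}|R_k|\big).
\]
No particle is removed twice, so $\sum_k(H_k+|R_k|)\le n$. Hence
\[
\mathcal M\le n\,\E\tilde L^n(a_l)-nL^n(a_l)\le\gamma n+\mathcal M',
\]
where $\mathcal M'$ is defined like $\mathcal M$, with $\Delta_k-\gamma|R_k|$ in place of $\Delta_k$. This variable lies in $[-\gamma K,(1-\gamma)K]$, an interval of length $K$. Hoeffding's inequality for $-\mathcal M$ and $\mathcal M'$ yields
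\begin{equation}\label{eq:point}
\prob\Big(|L^n(a_l)-\ell^n(a_l)|>\frac\gamma2+\frac\veps2\Big)\le2\exp\Big(-\frac{n\veps^2}{2K^2}\Big).
\end{equation}

\medskip\noindent
{\em 3.\/} The difference $L^n-\ell^n$ equals $\gamma/2$ at time $0$. It changes only at the times $a_l$, and then by at most $1/n$. It therefore suffices to apply \eqref{eq:point} when $l$ is a positive multiple of $\lceil n\veps/2\rceil$. There are at most $2/\veps$ such $l$, which proves (a).

\medskip\noindent
{\em 4.\/} Let $m\le1$. Given the past, the martingale $V_k(S_k)$ lies within $K$ of $V_k(S_{k-1}\setminus\{k\})$. Thus $Y_{l,j}=|S_l\cap[1,j]|-\E|S_l\cap[1,j]|$ satisfies
\[
\prob(|Y_{l,j}|>n\veps/2)\le2\exp(-n\veps^2/(8K^2)).
\]
The supremum in \eqref{eq:concF} is at most $\max_{l,j}|Y_{l,j}|/n$. Now $Y_{l,j}$ vanishes if $l=0$ or $j=0$. It changes by at most $K+1$ when $l$ increases by one, and by at most $1$ when $j$ does. A union bound over the grid of spacing $\lceil n\veps/(6K)\rceil$, which has at most $36K^2/\veps^2$ points with $l,j>0$, proves (b). \qed

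\section{A chain of blocks}\label{sec:chain}
In Sections~\ref{sec:chain}--\ref{sec:auto} we assume $m>1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the indices of the blocks.

The initial density is carried by disjoint intervals called \emph{blocks}. The blocks $\dots,B_2,B_1,B_0$ arrive at the origin in this order, and $B_{j+1}$ takes its companions from $B_j$. If the masses grow by a factor less than $m$ at each step, an intact block destroys its successor, and a destroyed block leaves its successor intact. Auxiliary blocks $A_j$ and $D_j$ serve only to thin $B_j$ beforehand, so that its size becomes nearly Poisson.

\subsection{The initial density and the kernel}
Let $q_k$ be the $k$th odd prime and put $x_k=1+1/q_k$. The second estimate below, which is the reason for this choice, is needed only in Section~\ref{sec:auto}.

\begin{lemma}\label{lem:sep}
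There is $c_0\in(0,1)$ such that $x_i-x_k\ge c_0i^{-4}$ for all $i<k$, and
\[
|(x_i-x_k)-(x_{i'}-x_{k'})|\ge c_0\min(i,i')^{-48}
\]
whenever $i<k\le i+5$, $i'<k'$ and $(i,k)\ne(i',k')$.
\end{lemma}
\begin{proof}
By Chebyshev's bound, $k\le q_k\le Ck^2$. Hence $ci^{-4}\le x_i-x_k\le1/i$ for $i<k$. Let $\nu=\min(i,i')$. If $\max(i,i')\ge2\nu^4/c$, the two differences are at least $c\nu^{-4}/2$ apart.

Otherwise $q:=q_iq_kq_{i'}\le C\nu^{24}$. A non-trivial combination of reciprocals of distinct odd primes, with integer coefficients of modulus at most $2$, is non-zero. Thus $y=1/q_i-1/q_k-1/q_{i'}$ satisfies $|y|\ge1/q$ and $|y+1/q_{k'}|\ge1/(qq_{k'})$. We use the first bound if $q_{k'}\ge2q$ and the second if not. In both cases $|y+1/q_{k'}|\ge1/(2q^2)$, as required.
\end{proof}

Let $\beta_k=c_0k^{-48}/5$ and $X_k=[x_k,x_k+\beta_k]$. These are disjoint subintervals of $(1,2)$ that move to the left as $k$ increases. Fix $r\in(1,m)$ and a large integer $J$, and define the blocks
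\[
B_j=X_{3j+1}\quad(j\ge0),\qquad D_j=X_{3j+5},\quad A_j=X_{3j+6}\quad(j>J).
\]
Thus $A_j$, $D_j$, $B_{j+1}$ and $B_j$ arrive in this order. Set
\[
p_j=\alpha r^{-j}\quad(0\le j\le J),\qquad p_j=\alpha r^{-J}e^{\sqrt J-\sqrt j}\quad(j>J).
\]
We assign to each block $X$ a mass $\mu_X$. For $j\le J$ let $\mu_{B_j}=p_j$, and for $j>J$ let
\[
\mu_{B_j}=jp_j,\qquad\mu_{D_j}=(j^5-j)p_j,\qquad\mu_{A_j}=\frac{(j^5-j^4)p_j}{m}.
\]
The constant $\alpha$ makes the total mass equal to $1$. Since $r^{-J}e^{\sqrt J}\sum_{j}j^5e^{-\sqrt j}\to0$ as $J\to\infty$, we have in this limit
\begin{equation}\label{eq:gap}
p_0=\alpha\to1-\frac1r,\qquad\sum_{j\ge0}(-1)^jp_j\to\frac{r-1}{r+1}.
\end{equation}
We choose $r$ close to $m$, and then $J$ large, so that the alternating sum exceeds $\gamma'$ and
\begin{equation}\label{eq:ratio}
p_{j+1}<p_j\le rp_{j+1},\qquad j\ge0 .
\end{equation}

On each block $X$, let $f_0$ be a rescaled copy, with mass $\mu_X$, of one fixed smooth non-negative bump. Let $f_0=0$ elsewhere.

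The \emph{target} of $B_{j+1}$ is $B_j$, and the target of $A_j$ is $B_j\cup D_j$. The blocks $B_0$ and $D_j$ have no target. Let $\mathcal T$ be the set of pairs $(i,k)$ such that $X_i$ lies in the target of $X_k$. Each such pair satisfies $i<k\le i+5$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and define
\begin{equation}\label{eq:W}
W(a,b)=\sum_{(i,k)\in\mathcal T}e^{-k}\,\chi\Big(\frac{a-x_k}{\beta_k}\Big)\chi\Big(\frac{b-x_i}{\beta_i}\Big).
\end{equation}
By the first part of Lemma~\ref{lem:sep}, a particle selects its companions uniformly from the target of its block. The widths $\beta_k$ decay polynomially, while the masses and the coefficients $e^{-k}$ decay faster than any power. Hence $f_0$ and $W$ are smooth, and they have compact support.

\subsection{Two solutions of the kinetic equation}
For a block $X$ let $P_X(t)=\mu_X^{-1}\int_{X\cap[0,t]}f_0$. For a sign $\sigma$ we set
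\begin{equation}\label{eq:sol}
f^\sigma(x,t)=\sum_X\rho^\sigma_X(t)\,(f_0\one_X)(x+t).
\end{equation}
Here $\rho^\sigma_{A_j}=1$ and $\rho^\sigma_{D_j}=1-(1-1/j)P_{A_j}$. With the convention $\rho^\sigma_{D_j}=1$ for $j\le J$,
\begin{equation}\label{eq:rhoB}
\rho^\sigma_{B_j}=\begin{cases}\rho^\sigma_{D_j},&(-1)^j=\sigma,\\[2pt]
\rho^\sigma_{D_j}\Big(1-\dfrac{mp_{j+1}}{p_j}P_{B_{j+1}}\Big)_+,&(-1)^j\ne\sigma .\end{cases}
\end{equation}
The Lipschitz constants of these coefficients grow polynomially in $j$, so $f^\sigma$ is Lipschitz. It is supported in $\{x+t\le2\}$, and $f^\sigma(\cdot,0)=f_0$.

For a function of the form \eqref{eq:sol}, equation \eqref{eq:ke} holds if the coefficients evolve as follows. While $t$ lies in a block, the target of that block loses mass proportionally, at total rate $mf^\sigma(0,t)$, until it is empty. All other coefficients are constant. There are two cases to check.

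For $t\in A_j$, the target has mass $j^5p_j\rho^\sigma_{D_j}$. This decreases at the required rate $(j^5-j^4)p_jP_{A_j}'=mf^\sigma(0,t)$. Afterwards $B_j$ has mass $p_j$.

For $t\in B_{j+1}$, suppose first that $(-1)^j=\sigma$. Then $f^\sigma(0,t)=0$, because $mp_{j+2}>p_{j+1}$, and the mass of $B_j$ is constant. If $(-1)^j\ne\sigma$, then $f^\sigma(0,t)=p_{j+1}P_{B_{j+1}}'$ and the mass of $B_j$ is $(p_j-mp_{j+1}P_{B_{j+1}})_+$, as required.

Thus $f^+$ and $f^-$ are solutions. The blocks $A_j$ and $D_j$ contribute equally to $L^+$ and $L^-$, so
\[
L^+(2)-L^-(2)=\sum_{j\ge0}(-1)^jp_j>\gamma'.
\]
This proves Theorem~\ref{thm:random}(a).

\subsection{From the particle system to a recursion}\label{subsec:marks}
Under \eqref{eq:ic} every particle starts in a block, and the number $n_X$ of particles in $X$ satisfies $|n_X-n\mu_X|\le1$.

We realize the process with the following independent variables. Each block $X$ has its own sequence of copies of $\xi$, which its hits use in turn. We denote the sum of the first $z$ of them by $T_X(z)$. Each particle has a uniform \emph{mark} in $[0,1]$, and a companion is always the particle of smallest mark that is present in the target. This gives the correct law, because at each selection the marks present in the target are in uniformly random order, given the history.

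Let $N_j$ be the number of particles of $B_j$ that are not removed by $A_j$, with $N_j=n_{B_j}$ for $j\le J$. Let $Z_j$ be the number of hits made by $B_j$, and abbreviate $T_j=T_{B_{j+1}}$. Then
\begin{equation}\label{eq:rec}
Z_j=\big(N_j-T_j(Z_{j+1})\big)_+,\qquad j\ge0,
\end{equation}
and $N_j=Z_j=0$ for large $j$. The variables $N_j$ and the walks $T_j$, $j\ge0$, are all independent, and the walks have a common law.

\section{The random selection of a solution}\label{sec:parity}
Put $\lambda_j=np_j$. We define $\sigma_n=+$ if $Z_0>0$, and $\sigma_n=-$ otherwise.

\subsection{The sizes of the thinned blocks}
We use two known facts. A hypergeometric variable has the law of a sum of independent Bernoulli variables~\cite{VM}. Such a sum, with mean $\mu>0$ and variance $v$, is within total variation distance $1-v/\mu$ of the Poisson law $\Po(\mu)$~\cite{BH}.

\begin{lemma}\label{lem:N}
(a) For each $\eta>0$ there are $c_\eta,C_\eta>0$ such that for all $j$ and $n$
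\[
\prob(|N_j-\lambda_j|>\eta\lambda_j)\le C_\eta e^{-c_\eta\lambda_j}.
\]
(b) If $j>J$ and $1/j\le\lambda_j\le j$, then $\dtv(N_j,\Po(\lambda_j))\le C/j$.
\end{lemma}
\begin{proof}
{\em 1.\/} Part (a) is trivial if $j\le J$ or if $\lambda_j$ is bounded. So let $j>J$ and $\lambda=\lambda_j\ge1/j$. Write $b=n_{B_j}$, $s=b+n_{D_j}$ and $z=n_{A_j}$. Then
\[
|b-j\lambda|\le1,\qquad|s-j^5\lambda|\le2,\qquad|mz-(j^5-j^4)\lambda|\le m .
\]
In particular $s\ge cj^4$, $b/s\le Cj^{-4}$, $z\le Cs$ and $|s-mz-s/j|\le C$.

All $z$ particles of $A_j$ hit the origin. They leave a uniformly random subset of their target, of relative size $\Theta=(1-T_{A_j}(z)/s)_+$. Given $\Theta$, the variable $N_j$ is hypergeometric with mean $b\Theta$. With $\zeta=|T_{A_j}(z)-mz|$ we have
\begin{equation}\label{eq:theta}
\Big|\Theta-\frac1j\Big|\le\frac{\zeta+C}{s},\qquad|b\Theta-\lambda|\le C\Big(\frac{\zeta}{j^4}+\frac1j\Big).
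\end{equation}

\medskip\noindent
{\em 2.\/} Let $\lambda$ be large in terms of $\eta$. By \eqref{eq:theta} and Hoeffding's inequality, $|b\Theta-\lambda|\le\eta\lambda/2$ except with probability $2\exp(-c_\eta j^3\lambda)$. The Chernoff bound for sums of independent Bernoulli variables, applied given $\Theta$, proves (a).

\medskip\noindent
{\em 3.\/} Given $\Theta>0$, the ratio of the variance of $N_j$ to its mean is
\[
\Big(1-\frac bs\Big)(1-\Theta)\frac{s}{s-1}\ge1-\frac bs-\Theta .
\]
Since $\dtv(\Po(\mu),\Po(\lambda))\le|\mu-\lambda|$, we obtain
\[
\dtv(N_j,\Po(\lambda))\le\frac bs+\E\Theta+\E|b\Theta-\lambda| .
\]
Now $\E\zeta\le C\sqrt s$, and $\sqrt s\le Cj^3$ if $\lambda\le j$. By \eqref{eq:theta}, each term on the right is at most $C/j$.
\end{proof}

The sign $\sigma_n$ is decided in a window of indices that moves to infinity with $n$. For large $n$, let $h=h(n)$ be the largest $j$ with $\lambda_j\ge j^{1/4}$, and put $h'=h+\lceil\sqrt h\log h\rceil$. Then $h\to\infty$, and $\lambda_h\sim h^{1/4}$ because $p_{j+1}/p_j\to1$. Expanding $\sqrt j$ about $h$, we find
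\begin{equation}\label{eq:window}
\lambda_j=(1+o(1))\,h^{1/4}\exp\Big(-\frac{j-h}{2\sqrt h}\Big)\qquad\text{uniformly for }h\le j\le h'+1 .
\end{equation}
In particular $\lambda_{h'}\sim h^{-1/4}$, and Lemma~\ref{lem:N}(b) applies throughout this range.

\subsection{The chain becomes alternating}
\begin{lemma}\label{lem:lock}
With probability tending to $1$, for all $0\le j\le h+1$ we have $N_j>0$ and
\[
Z_j=N_j\,\one_{(-1)^j=\sigma_n}.
\]
\end{lemma}
\begin{proof}
Let $d=\lceil h^{1/16}\rceil$ and $k=h+d$. By \eqref{eq:window}, $\lambda_k\sim h^{1/4}$.

\medskip\noindent
{\em 1.\/} Let $\mathcal E_1$ be the event that $0<N_j\le2\lambda_j$ for all $j\le k$, and $T_j(N_{j+1})\ge N_j$ for all $j<k$. Choose $\eta\in(0,1)$ with $m(1-\eta)^2\ge r(1+\eta)$. By \eqref{eq:ratio}, $\mathcal E_1$ occurs if
\[
|N_j-\lambda_j|\le\eta\lambda_j\quad(j\le k),\qquad T_j(N_{j+1})\ge(1-\eta)mN_{j+1}\quad(j<k).
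\]
Lemma~\ref{lem:N}(a), independence and Hoeffding's inequality give
\[
\prob(\mathcal E_1^c)\le C(k+1)e^{-c\lambda_k}\to0 .
\]
On $\mathcal E_1$ and for $j<k$, the recursion \eqref{eq:rec} sends $Z_{j+1}=0$ to $Z_j=N_j$, and it sends $Z_{j+1}=N_{j+1}$ to $Z_j=0$. It therefore suffices to show that, with probability tending to $1$, $Z_j=0$ for some $h<j\le k$.

\medskip\noindent
{\em 2.\/} Let $\mathcal E_2$ be the event that for every $h<j<k$ we have $N_j\le2\lambda_h$ and
\[
T_j(z')-T_j(z)\ge r(z'-z)\qquad\text{for all integers }z\ge0,\quad z+d\le z'\le2\lambda_h .
\]
This event does not depend on $N_k$. Since $r<m$, Hoeffding's inequality gives
\[
\prob(\mathcal E_2^c)\le\prob(\mathcal E_1^c)+d\,(2\lambda_h+1)^2\exp\big(-2(m-r)^2d/K^2\big)\to0 .
\]

\medskip\noindent
{\em 3.\/} Condition on all the walks $T_j$ and on all $N_j$ with $j\ne k$, and assume that $\mathcal E_2$ occurs. This fixes $Z_{k+1}$. Call a value of $N_k$ in $[0,2\lambda_h]$ \emph{bad} if it leads to $Z_j>0$ for every $h<j\le k$.

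Suppose that two bad values differ by at least $d$, and let $Z_j$ and $Z_j'$ be the resulting sequences. The positive part in \eqref{eq:rec} is inactive for both. Hence $|Z_k-Z_k'|\ge d$ and, by downward induction,
\[
|Z_j-Z_j'|=|T_j(Z_{j+1})-T_j(Z_{j+1}')|\ge r^{k-j}d,\qquad h<j<k .
\]
For large $n$ this is impossible at $j=h+1$, since both values lie in $[0,2\lambda_h]$ and $r^{d-1}>2\lambda_h$.

Thus there are at most $d$ bad values. The atoms of $\Po(\lambda)$ have mass at most $C/\sqrt\lambda$. By Lemma~\ref{lem:N}(b), $N_k$ is bad with conditional probability at most $Cd/\sqrt{\lambda_k}+C/k=O(h^{-1/16})$.
\end{proof}

\subsection{The two parities are equally likely}
\begin{lemma}\label{lem:fair}
$\prob(\sigma_n=+)\to1/2$.
\end{lemma}
\begin{proof}
{\em 1.\/} We first show that the vectors $(N_j)_{h\le j<h'}$ and $(N_{j+1})_{h\le j<h'}$ are close in law. By Lemma~\ref{lem:N}(b) and independence, each is within total variation distance $C(h'-h)/h=o(1)$ of the corresponding product of Poisson laws. The Hellinger affinity of these two products is $e^{-\Sigma/2}$, where
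\[
\Sigma=\sum_{h\le j<h'}\big(\sqrt{\lambda_j}-\sqrt{\lambda_{j+1}}\big)^2\le(h'-h)\frac{\lambda_h}{16h}=O(h^{-1/4}\log h).
\]
Their total variation distance is thus at most $(1-e^{-\Sigma})^{1/2}=o(1)$.

\medskip\noindent
{\em 2.\/} Let $\Phi$ be the result of $h'-h$ steps of \eqref{eq:rec} started from $0$, regarded as a function of the sizes and walks that are used. By \eqref{eq:window} and Lemma~\ref{lem:N}(b), $N_{h'}=N_{h'+1}=0$ with probability tending to $1$. On this event $Z_{h'}=Z_{h'+1}=0$, so that
\[
Z_h=\Phi\big((N_j,T_j)_{h\le j<h'}\big),\qquad Z_{h+1}=\Phi\big((N_{j+1},T_{j+1})_{h\le j<h'}\big).
\]
The walks are i.i.d.\ and independent of the sizes. Step 1 therefore gives
\[
\prob(Z_h=0)-\prob(Z_{h+1}=0)\to0 .
\]
By Lemma~\ref{lem:lock}, these two events coincide, up to vanishing probability, with $\{\sigma_n=+\}$ and $\{\sigma_n=-\}$ in some order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}(b)}
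It remains to prove convergence of the profiles. For a fixed block, the error terms $o_P(\cdot)$ below are uniform in time and space.

\medskip\noindent
{\em 1.\/} Fix a block $X$. By the law of large numbers, the number of particles that start in $X\cap[0,y]$ and have mark larger than $u$ is $n(1-u)\mu_XP_X(y)+o_P(n)$. This holds uniformly in $y$ and $u$, because the count is monotone in each variable and the limit is continuous.

The particles of $X$ that have not been taken as companions by time $t$ are those whose marks exceed a random threshold. Let $\rho_X^n(t)$ be their proportion. It follows that the number of them that start in $[0,y]$ is
\begin{equation}\label{eq:gc}
n\rho_X^n(t)\,\mu_XP_X(y)+o_P(n).
\end{equation}
Those that start in $[0,t]$ have hit the origin, and the others are present.

\medskip\noindent
{\em 2.\/} We claim that $\rho_X^n=\rho_X^{\sigma_n}+o_P(1)$. This is trivial for $X=A_j$. For every block $Y$ we have $\max_{z\le n}|T_Y(z)-mz|=o_P(n)$. By time $t$ the block $A_j$ has made $n\mu_{A_j}P_{A_j}(t)+O(1)$ hits, so it has taken a proportion $(1-1/j)P_{A_j}(t)+o_P(1)$ of its target. At this stage $B_j$ and $D_j$ share one threshold, so each loses this proportion. This proves the claim for $D_j$, and for $B_j$ until $B_{j+1}$ arrives.

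By \eqref{eq:gc}, the block $B_{j+1}$ makes $Z_{j+1}P_{B_{j+1}}(t)+o_P(n)$ hits by time $t$. It finds $N_j=np_j+o_P(n)$ particles in $B_j$, and so it leaves
\[
\big(np_j-mZ_{j+1}P_{B_{j+1}}(t)\big)_++o_P(n)
\]
of them. By Lemmas~\ref{lem:N} and~\ref{lem:lock}, $Z_{j+1}=np_{j+1}\one_{(-1)^j\ne\sigma_n}+o_P(n)$. Comparison with \eqref{eq:rhoB} proves the claim.

\medskip\noindent
{\em 3.\/} By steps 1 and 2, the contributions of any one block to $L^n-L^{\sigma_n}$ and $F^n-F^{\sigma_n}$ are $o_P(1)$. For $\veps>0$, all but finitely many blocks lie in $[1,1+\veps]$. Together they have mass at most $F_0(1+\veps)$ and contain at most $nF_0(1+\veps)+1$ particles. We let $n\to\infty$ and then $\veps\to0$. With Lemma~\ref{lem:fair}, this completes the proof. \qed

\section{Weights that depend only on position}\label{sec:auto}
We now prove Theorem~\ref{thm:auto}. A weight $w(b-a)$ cannot reproduce \eqref{eq:W} exactly, because the small distances between early blocks also occur inside the later ones. We make the resulting interaction of a block with itself too weak to disturb the chain.

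\begin{proof}[Proof of Theorem~\ref{thm:auto}]
{\em 1.\/} We may assume $\delta<1$. We use the density $f_0$ of Section~\ref{sec:chain}. By \eqref{eq:gap}, we can choose $r$ and $J$ so that $p_0>1-1/m-\delta/2$. Let
\[
\eta_k=\frac{\delta^2}{4}(2K+6)^{-k},\qquad\omega_1=1,\qquad\omega_{k+1}=\eta_k^2\,\omega_k,
\]
and define
\[
w(x)=\sum_{(i,k)\in\mathcal T}\omega_k\,\chi\Big(\frac{x-(x_i-x_k)}{\beta_i}\Big).
\]
Then $w\in C_c^\infty[0,\infty)$, since $\omega_k$ decays faster than any power.

If $i<k$, $a\in X_k$ and $b\in X_i$, then $b-a$ is within $\beta_i$ of $x_i-x_k$. By Lemma~\ref{lem:sep}, the terms of $w$ have disjoint supports, and only a term with this index $(i,k)$ can be non-zero at $b-a$. Further, a term with index $(i',k')$ and $k'\le k$ vanishes on $[0,\beta_k]$, since $c_0(i')^{-4}-2\beta_{i'}>\beta_k$. Thus a particle of $X_k$ that hits the origin gives weight $\omega_k$ to each particle in its target, weight at most $\eta_k^2\omega_k$ to each particle of $X_k$, and weight zero to all others.

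\medskip\noindent
{\em 2.\/} We couple the system with weight $w$ to the system with kernel \eqref{eq:W}, using the marks and the walks $T_X$ of Section~\ref{subsec:marks} for both. In the new system, additional independent randomness decides whether a companion comes from the target or from the arriving block, and selects it in the second case. In the first case we take the smallest mark present in the target. As before, this gives the correct law. Primes will refer to the new system.

Let $\Lambda_k$ be the number of particles that are present in exactly one of the two systems just before time $x_k$. All such particles belong to $X_1\cup\dots\cup X_k$, and $\Lambda_k=0$ for large $k$. We claim that
\begin{equation}\label{eq:stab}
\E\Lambda_{k-1}\le(K+3)(\E\Lambda_k+\eta_kn),\qquad k\ge2 .
\end{equation}
If $X_k$ is not a block, or has no target, then $\Lambda_{k-1}\le\Lambda_k$ and the claim is clear.

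\medskip\noindent
{\em 3.\/} Otherwise write $T=T_{X_k}$. Just before time $x_k$, let $y,y'$ be the numbers of particles present in $X_k$, and let $S,S'$ be the sets of particles present in its target. Let $s,s'$ be the numbers left in the target after $X_k$ has passed. Then $s=(|S|-T(y))_+$ and $s'\ge(|S'|-T(y'))_+$.

Let $e_k$ count the companions that $X_k$ takes from itself, in the new system, while its target holds more than $\eta_kn$ particles. There are at most $n$ selections. By step 1, each contributes to $e_k$ with conditional probability at most $\eta_k^2n/(\eta_kn)$. Hence $\E e_k\le\eta_kn$.

If $s'>\eta_kn$, then $X_k$ made exactly $y'-e_k$ hits and no selection stopped early. In this case
\[
s'=|S'|-T(y'-e_k)+e_k\le|S'|-T(y')+(K+1)e_k .
\]
Therefore, in all cases,
\begin{equation}\label{eq:ss}
|s-s'|\le|S\triangle S'|+K|y-y'|+\eta_kn+(K+1)e_k .
\end{equation}
The survivors in the target are the particles of $S$ above one threshold and the particles of $S'$ above another. Applying the first threshold to $S'$ gives an intermediate set. It differs from the first set of survivors by at most $|S\triangle S'|$ particles, and it is nested with the second. So the two sets of survivors differ by at most $2|S\triangle S'|+|s-s'|$ particles. The other later blocks are untouched, and \eqref{eq:ss} gives
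\[
\Lambda_{k-1}\le(K+3)\Lambda_k+\eta_kn+(K+1)e_k .
\]
Taking expectations proves \eqref{eq:stab}.

\medskip\noindent
{\em 4.\/} We iterate \eqref{eq:stab} to find $\E\Lambda_1\le n\sum_{k\ge1}(K+3)^k\eta_k=\delta^2n/4$. Hence $\prob(\Lambda_1>\delta n/2)\le\delta/2$. Choose $t_*$ between $X_2$ and $X_1=B_0$. At this time the system with kernel \eqref{eq:W} contains exactly $Z_0$ particles, so the new system satisfies $|nM^n(t_*)-Z_0|\le\Lambda_1$. By Lemmas~\ref{lem:lock} and~\ref{lem:fair}, each of the events $Z_0=0$ and $Z_0=N_0$ has probability tending to $1/2$. Since $N_0/n\to p_0$, the theorem follows.
\end{proof}

\section{A lower bound for one companion}\label{sec:log}
When $\xi\equiv1$, a chain of blocks cannot amplify a fluctuation, but it can store one and reverse its sign. We store about $\log n$ independent fluctuations and arrange for the clock to run through all their subset sums.

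\begin{proof}[Proof of Theorem~\ref{thm:log}]
{\em 1.\/} For large $n$ let
\[
G=\lfloor\tfrac12\log_2n\rfloor,\qquad s=\Big\lfloor\frac{n}{14G}\Big\rfloor,\qquad b=\lfloor\sqrt s\rfloor .
\]
A block is now a set of consecutive particles. We let $W_n(a_i,a_j)=1$ if $j$ is in the target of the block of $i$, and $W_n=0$ otherwise.

First, for $g=1,\dots,G$, place blocks $A_g$, $A_g'$, $D_g$, $B_g$ in this order, with sizes $2s$, $s$, $2s$, $2s$. The target of $A_g$ is $B_g\cup D_g$, and the target of $A_g'$ is $B_g$. Next place blocks $E_1,\dots,E_{2^G-1}$ of size $b$. This uses at most $7sG+2^Gb\le n$ particles.

Let $\emptyset=\Gamma_0,\Gamma_1,\dots,\Gamma_{2^G-1}$ be a Gray code, that is, a list of all subsets of $\{1,\dots,G\}$ in which $\Gamma_{i-1}$ and $\Gamma_i$ differ in a single element $g_i$. For each $g$, form a chain consisting of $B_g$ followed by the blocks $E_i$ with $g_i=g$, in increasing order of $i$. The target of each block of this chain is the next one. No other targets are assigned.

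\medskip\noindent
{\em 2.\/} The numbers $N_g$ of particles of $B_g$ that survive $A_g$ are independent hypergeometric variables, with mean $s$ and variance asymptotic to $s/4$. The block $B_g$ makes $(N_g-s)_+$ hits. Put
\[
Y_g=\min\big(b,(N_g-s)_+\big).
\]
By the central limit theorem, $\prob(Y_g=0)\to1/2$, and $\prob(Y_g=b)$ tends to the probability that a standard normal variable exceeds $2$. For large $n$ both are at least $\eta:=1/50$.

The successive blocks $E_i$ of chain $g$ make $b-Y_g,\,Y_g,\,b-Y_g,\dots$ hits. An odd number of them occur among $E_1,\dots,E_i$ exactly when $g\in\Gamma_i$. Hence the total number of hits made by $E_1,\dots,E_i$ is
\begin{equation}\label{eq:gray}
b_i-\sum_{g\in\Gamma_i}Y_g,
\end{equation}
where $b_i$ is deterministic. This is the increment of $nL^n$ over a deterministic time interval.

\medskip\noindent
{\em 3.\/} Let $u=\eta Gb/32$, and let $\mathcal E$ be the event that $\sup_t|L^n(t)-\ell^n(t)|\le u/n$. Suppose that $y$ and $y'$ are values of $(Y_1,\dots,Y_G)$ attained on $\mathcal E$. By \eqref{eq:gray}, $|\sum_{g\in\Gamma}(y_g-y_g')|\le4u$ for every subset $\Gamma$. Consequently $\sum_g|y_g-y_g'|\le8u$.

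If $\mathcal E$ is not empty, fix one such $y$. The events $\{|Y_g-y_g|\ge b/2\}$ are independent, and each has probability at least $\eta$. On $\mathcal E$, at most $16u/b=\eta G/2$ of them occur. By Hoeffding's inequality,
\[
\prob(\mathcal E)\le e^{-\eta^2G/2}\to0 .
\]
Finally $Gb\sim\sqrt{nG/14}$, so $u/n\ge c\sqrt{(\log n)/n}$ for a universal $c>0$ and all large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADFS} J.~Aronson, M.~Dyer, A.~Frieze and S.~Suen, \emph{Randomized greedy matching. II}, Random Structures Algorithms, 6 (1995), pp.~55--73.

\bibitem{BH} A.~D. Barbour and P.~Hall, \emph{On the rate of Poisson convergence}, Math. Proc. Cambridge Philos. Soc., 95 (1984), pp.~473--480.

\bibitem{DMR} T.~D. Drivas, A.~A. Mailybaev and A.~Raibekas, \emph{Statistical determinism in non-Lipschitz dynamical systems}, arXiv:2004.03075.

\bibitem{DKW} A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz, \emph{Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator}, Ann. Math. Statist., 27 (1956), pp.~642--669.

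\bibitem{DF} M.~Dyer and A.~Frieze, \emph{Randomized greedy matching}, Random Structures Algorithms, 2 (1991), pp.~29--45.

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{K} J.~Klobusicky, \emph{Concentration inequalities for the hydrodynamic limit of a two-species stochastic particle system}, arXiv:2107.01494.

\bibitem{KM} J.~Klobusicky and G.~Menon, \emph{Concentration inequalities for a removal-driven thinning process}, arXiv:1608.02822.

\bibitem{KMP} J.~Klobusicky, G.~Menon and R.~L. Pego, \emph{Two-dimensional grain boundary networks: stochastic particle models and kinetic limits}, arXiv:1810.07828.

\bibitem{MR} A.~A. Mailybaev and A.~Raibekas, \emph{Spontaneous stochasticity and renormalization group in discrete multi-scale dynamics}, arXiv:2207.06158.

\bibitem{MT} M.~Mihail and T.~Tr\"obst, \emph{Online matching with high probability}, in Symposium on Algorithmic Game Theory, 2024.

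\bibitem{Norris} J.~R. Norris, \emph{Smoluchowski's coagulation equation: uniqueness, non-uniqueness and a hydrodynamic limit for the stochastic coalescent}, Ann. Appl. Probab., 9 (1999), pp.~78--109.

\bibitem{VM} V.~A. Vatutin and V.~G. Mikhailov, \emph{Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles}, Theory Probab. Appl., 27 (1982), pp.~734--743.

\end{thebibliography}

\end{document}
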